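\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\Prob}{\mathbb{P}}

\title{The Capacity of Protograph Ensembles under Message-Based Verification Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kudekar and Pfister observed that spatial coupling raises the density-evolution threshold of the message-based LM2 verification decoder in compressed sensing. For $(4,8)$-regular measurement matrices, which sample at ratio $1/2$, the recoverable fraction of non-zero entries grows from about $0.208$ to about $0.287$. The information-theoretic limit is $1/2$. We ask how much of the remaining gap can be closed by a better graph.

We answer this exactly for noiseless measurements and i.i.d.\ supports. For every $\delta\in(0,1)$, the supremum of the density-evolution threshold over all protographs with sampling ratio at most $\delta$, coupled or not, is $\delta/(2-\delta)$. At $\delta=1/2$ this is $1/3$. A coupled matrix with an identity block appended comes within $\gamma$ of the limit using $O(\log(1/\gamma))$ edges per symbol, and this order is optimal. We also find the exact lower envelope of all EXIT-like curves, and we extend the limit to stricter voting rules and to unequal sparsities.
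\end{abstract}

\section{Introduction}

This paper determines the best threshold that a protograph can give to message-based verification decoding. A verification decoder accepts a value for an entry of a sparse signal when the measurements either force that value or agree on it. Luby and Mitzenmacher \cite{LM05} introduced such decoders for low-density parity-check (LDPC) codes over large alphabets. Their second algorithm is known as LM2.

Kudekar and Pfister \cite{KP10} wrote down the density evolution (DE) equations of message-based LM2 for an arbitrary protograph, and evaluated them on spatially coupled chains. On the erasure channel, coupled chains of growing degree approach capacity \cite{KRU11}. For LM2, the thresholds computed in \cite{KP10} improve with coupling but stay far from the information-theoretic limit. This leaves open whether the graph or the decoder is responsible.

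We show that the decoder has a capacity of its own. If each entry is non-zero independently with probability $\eps$, then the infimum of the sampling ratios at which DE can succeed is
\begin{equation}\label{eq:main}
\delta^*(\eps)=\frac{2\eps}{1+\eps}.
\end{equation}
The same DE describes the $q$-ary symmetric channel as $q\to\infty$. There \eqref{eq:main} says that the supremum of the design rates is $(1-\eps)/(1+\eps)$.

\subsection{A coupled chain with an identity block}

Apart from a small fraction of extra rows, the matrices that approach \eqref{eq:main} have the pattern $[\,\Phi_0\;\;I\,]$, where $\Phi_0$ is spatially coupled. Each of the $M$ measurements thus involves one \emph{private} symbol. The other $N-M$ symbols form the \emph{chain}. The identity block has two effects.

(i) \emph{Blocked measurements:} A measurement is useless to the chain when its private symbol is non-zero. About $(1-\eps)M$ measurements remain, and coupling lets the chain be decoded with two of them per non-zero symbol.

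(ii) \emph{Free symbols:} Once the chain is known, each measurement reveals its private symbol at no further cost.

The balance $(1-\eps)M=2\eps(N-M)$ gives \eqref{eq:main}. The converse shows that no protograph does better. At any check, at most one neighbor can play the role of the private symbol, and the choice of that neighbor is independent of whether it is non-zero.

\subsection{Outline}

Section~\ref{sec:cs} describes the model, earlier work and the decoder. Section~\ref{sec:res} states the main theorem, proves its two halves, and derives the consequences. Section~\ref{sec:disc} lists some open questions.

\section{Compressed Sensing}\label{sec:cs}

\subsection{System Model}

We observe $y=\Phi x$ without noise, where $\Phi\in\mathbb{R}^{M\times N}$ is sparse. The entries of $x$ are non-zero independently with probability $\eps$. The non-zero values are arbitrary. The non-zero entries of $\Phi$ are drawn independently from a continuous distribution, and independently of $x$. The Tanner graph of $\Phi$ has a symbol node for each column and a check node for each row. We write $\partial v$ for the set of neighbors of a node $v$.

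A \emph{protograph} is any finite bipartite graph of symbols and checks. It defines an ensemble of matrices through its random lifts. We also use $N$ and $M$ for its numbers of symbols and checks, so its sampling ratio is $\delta=M/N$. There is no restriction on its size or its degrees.

\subsection{Message Passing Reconstruction}

Verification entered compressed sensing with the sudocodes of Sarvotham, Baron and Baraniuk \cite{SBB06}. Zhang and Pfister \cite{ZP11} showed that LM2 has two inequivalent implementations. The message-based one is the subject of \cite{KP10} and of this paper. The node-based one is stronger and is analyzed in \cite{ZP11,EHBL12}. Degree distributions were optimized numerically in \cite{ZP11}. As $\eps\to0$, regular matrices with message-based LM2 need about three measurements per non-zero entry \cite{ZP12}. A different peeling scheme, which uses pairs of rows, needs about two \cite{LPR15}. These results evaluate particular families. We know of no earlier determination of the best LM2 threshold at a fixed sampling ratio.

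More complex decoders can approach $\delta=\eps$. This holds for list message passing with unbounded lists \cite{SW04,ZP11}, and for approximate message passing on dense coupled matrices with a known prior \cite{KMSSZ12,DJM13}. Equation \eqref{eq:main} gives the exact price of using message-based LM2 instead.

Our construction combines several known ideas. The pattern $[\,\Phi_0\;\;I\,]$ is the parity-check form of a low-density generator-matrix code. Karp, Luby and Shokrollahi \cite{KLS05} decoded such codes by matching pairs of values, and Aref and Urbanke \cite{AU11} coupled them for binary channels. The summation by parts in Lemma~\ref{lem:chain} is a form of the spatial integration and potential arguments of \cite{KRU15,YJNP12}. The final high-rate stage acts like the precode of a Raptor code \cite{Sho06}. The degree term in the converse is the one in Shokrollahi's bound for erasure codes \cite{Sho99}. The new ingredients are the bound of Lemma~\ref{lem:conv} and the fact that the identity block meets it.

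\subsection{Analytical Setup}

It costs nothing to treat a family of decoders indexed by a number of votes $r\ge2$. The case $r=2$ is message-based LM2.

\begin{center}\framebox[0.95\columnwidth]{
\begin{minipage}{0.87\columnwidth}
\vspace{1mm}
Message-based verification with $r$ votes. At iteration $0$, every symbol sends an unverified $0$.
\begin{itemize}
\item (Check node, iteration $t$) On each edge, send the value that solves the measurement equation given the other inputs. Mark it verified exactly when all those inputs are verified.
\item (Symbol node, iteration $t+1$) For each edge, look at the inputs on the other edges.
\begin{itemize}
\item If one is verified, forward it.
\item Otherwise count each input as a vote for its value, and add one vote for $0$. If a value has $r$ votes, send it as verified.
\item Otherwise send an unverified $0$.
\end{itemize}
\item (Decision) Apply the symbol rule to all inputs.
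\end{itemize}
\vspace{1mm}
\end{minipage}}
\end{center}

As long as all verified messages are correct, the message from a check $c$ to a symbol $v$ equals
\[
x_v+\sum_{u\in U}\Phi_{cu}x_u/\Phi_{cv}.
\]
Here $U$ is the set of other non-zero neighbors of $c$ whose messages to $c$ are unverified. If $U\neq\emptyset$, this value has a continuous distribution. Different checks use independent weights, and there are finitely many choices of $U$. So, almost surely, such a message differs from $x_v$, from $0$, and from every message sent by another check. Hence there is no false verification, and a check message is correct exactly when $U=\emptyset$. In particular, the progress of the decoder depends only on the support of $x$.

\subsubsection{Protograph density evolution}

A message is incorrect (I), correct but unverified (C), or verified (V). Let $p$ and $q$ denote the probabilities of these types for symbol and check messages, respectively. For $r=2$, the DE equations of \cite{KP10} without erasures are
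\begin{align*}
q^{\rm I}_i&=1-\prod_{j\ne i}(1-p^{\rm I}_j),\qquad
q^{\rm V}_i=\prod_{j\ne i}p^{\rm V}_j,\\
p^{\rm I}_i&=\eps\Big(\prod_{j\ne i}q^{\rm I}_j+\sum_{k\ne i}q^{\rm C}_k\prod_{j\ne i,k}q^{\rm I}_j\Big),\\
p^{\rm C}_i&=(1-\eps)\prod_{j\ne i}q^{\rm I}_j,
\end{align*}
where the indices run over the edges at one node.

For every $r$, DE describes the decoder on the computation tree (the universal cover) of the protograph, with the symbols of the tree non-zero independently. We work on this tree. The probability of an event at a node or edge depends only on its image in the protograph.

Messages only improve with time, so we can describe them by the iterations at which they change. All these times lie in $\{0,1,\dots,\infty\}$. Let $T_{v\to c}$ be the first iteration at which the message from $v$ to $c$ is verified. The message from $c$ to $v$ becomes correct at iteration $H_{c\to v}$ and verified at iteration $Z_{c\to v}$, where
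\begin{align}
H_{c\to v}&=\max\{T_{u\to c}:u\in\partial c\setminus v,\ x_u\ne0\},\label{eq:H}\\
Z_{c\to v}&=\max\{T_{u\to c}:u\in\partial c\setminus v\}.\label{eq:Z}
\end{align}
An empty maximum is $0$.

For $S\subseteq\partial v$, let $\tau_s(v,S)$ be one plus the first iteration at which the checks in $S$ send $v$ at least one verified message or at least $s$ correct messages. Put
\[
F_{v\to c}=\tau_{r-1}(v,\partial v\setminus c).
\]
Then $T_{v\to c}=F_{v\to c}$ if $x_v=0$, and $T_{v\to c}=\tau_r(v,\partial v\setminus c)$ otherwise. Thus $F_{v\to c}$ is the time that $v$ would need if it were zero. The decision time $T_v$ is defined like $T_{v\to c}$, with $\partial v$ in place of $\partial v\setminus c$. In all cases,
\begin{equation}\label{eq:order}
F_{v\to c}\le T_{v\to c}\qquad\text{and}\qquad T_v\le T_{v\to c}.
\end{equation}

\subsubsection{EXIT-like curves}

Let $h_v=\Prob(T_v=\infty\mid x_v\ne0)$, and let $h(\eps)$ be the average of $h_v$ over the symbols of the protograph. For $r=2$ this is the EXIT-like function of \cite{KP10}. We say that DE \emph{succeeds} if all $h_v$ vanish. Since $\tau_{r-1}\le\tau_r$, this means that every symbol is verified almost surely. The \emph{threshold} of a protograph is the supremum of the $\eps$ at which DE succeeds.

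\section{Results}\label{sec:res}

Define
\[
\delta_r^*(\eps)=\frac{r\eps}{1+(r-1)\eps}.
\]

\begin{theorem}\label{thm:main}
Fix $r\ge2$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] Every protograph with sampling ratio $\delta$ and average check degree $d$ satisfies
\begin{equation}\label{eq:conv}
r\eps\,(1-h(\eps))\le\delta\big(1+(r-1)\eps-(1-\eps)^{d}\big).
\end{equation}
In particular, DE succeeds only if $\delta>\delta_r^*(\eps)$.
\item[(ii)] There is $C=C(r,\eps)$ such that, for every $\gamma\in(0,\frac12]$, DE succeeds on some protograph with $\delta\le\delta_r^*(\eps)+\gamma$ and at most $CN\ln(1/\gamma)$ edges.
\end{enumerate}
\end{theorem}

The bound $\delta\ge\delta_r^*(\eps)$ also applies to irregular ensembles and to randomly smoothed couplings. Each sample of such an ensemble is itself a protograph. At any fixed iteration, the DE of the ensemble is the limit of the averaged DE of its samples, and stopping early only increases $h$.

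\subsection{The Converse}

In this subsection each symbol $v$ of the protograph may have its own sparsity $\eps_v\in(0,1]$.

\begin{lemma}\label{lem:conv}
There are numbers $\pi_v\in[0,1]$ with $\sum_v\pi_v\le M$ such that
\begin{align*}
r\sum_v\eps_v(1-h_v)\le{}&\sum_c\Big(1-\prod_{u\in\partial c}(1-\eps_u)\Big)\\
&+(r-1)\sum_v\eps_v\pi_v .
\end{align*}
Neighbors are counted with multiplicity.
\end{lemma}

\begin{proof}
Say that a check $c\in\partial v$ \emph{serves} $v$ if $x_v\ne0$ and $H_{c\to v}<T_v<\infty$. Every verified non-zero symbol has at least one server. Call such a symbol \emph{short} if it has fewer than $r$ servers. Then
\begin{align}
r\,\mathbf 1\{x_v\ne0,\ T_v<\infty\}\le{}&\#\{\text{servers of }v\}\nonumber\\
&+(r-1)\mathbf 1\{v\text{ is short}\}.\label{eq:count}
\end{align}

\emph{A check serves at most one symbol.} Suppose that $c$ serves two symbols $u$ and $v$. By \eqref{eq:order} and \eqref{eq:H},
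\[
T_u\le T_{u\to c}\le H_{c\to v}<T_v.
\]
By symmetry $T_v<T_u$, a contradiction. A check with no non-zero neighbor serves no symbol. Now sum the probability of service over the edges of the protograph, first by symbols and then by checks. This gives
\begin{equation}\label{eq:serve}
\sum_v\mathbb E\,\#\{\text{servers of }v\}\le\sum_c\Big(1-\prod_{u\in\partial c}(1-\eps_u)\Big).
\end{equation}

\emph{A short symbol is last at some check.} Say that $v$ is \emph{last} at $c$ if $F_{v\to c}>F_{u\to c}$ for all $u\in\partial c\setminus v$. Let $v$ be short. It was not verified by $r$ votes, so $Z_{c\to v}=T_v-1$ for some $c$. This check serves $v$.

We claim that $F_{v\to c}\ge T_v$. If not, then before iteration $T_v-1$ the other checks of $v$ send either a verified message or $r-1$ correct messages. The first case contradicts the definition of $T_v$. In the second case these checks and $c$ are $r$ servers of $v$, which is also impossible. So for every $u\in\partial c\setminus v$, by \eqref{eq:Z} and \eqref{eq:order},
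\[
F_{v\to c}\ge T_v>Z_{c\to v}\ge T_{u\to c}\ge F_{u\to c}.
\]
Thus $v$ is last at $c$.

\emph{Being last is independent of being non-zero.} The time $F_{u\to c}$ is determined by the types of the messages that $u$ receives from checks other than $c$. On a tree, these types depend only on symbols outside $\partial c$. Hence the vector $(F_{u\to c})_{u\in\partial c}$ is independent of the support of $x$ on $\partial c$, and
\[
\Prob(x_v\ne0,\ v\text{ is last at }c)=\eps_v\,\Prob(v\text{ is last at }c).
\]
Put
\[
\pi_v=\min\Big\{1,\ \sum_{c\in\partial v}\Prob(v\text{ is last at }c)\Big\}.
\]
A short symbol is non-zero, so $\Prob(v\text{ is short})\le\eps_v\pi_v$. Each check has at most one last neighbor, so $\sum_v\pi_v\le M$. Take expectations in \eqref{eq:count}, sum over $v$, and use \eqref{eq:serve}.
\end{proof}

To obtain Theorem~\ref{thm:main}(i), set all $\eps_v=\eps$, use the convexity of $d\mapsto(1-\eps)^d$, and divide by $N$.

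\subsection{The Construction}\label{sec:constr}

\subsubsection{The coupled recursion}

Let
\[
A(\mu)=e^{-\mu}\sum_{k=0}^{r-1}\frac{\mu^k}{k!},\qquad B(\mu)=\int_\mu^\infty A(s)\,ds .
\]
Thus $A(\mu)$ is the probability that a Poisson variable of mean $\mu$ is less than $r$. It is decreasing, and $B(0)=r$. Given $\kappa,D>0$ and positive integers $w,L$, consider the recursion
\begin{equation}\label{eq:rec}
\begin{gathered}
\lambda_j=\frac{\kappa D}{w}\sum_{i=j-w+1}^{j}a_i,\qquad
\mu_i=\frac Dw\sum_{j=i}^{i+w-1}e^{-\lambda_j},\\
a_i\leftarrow A(\mu_i)\qquad(1\le i\le L).
\end{gathered}
\end{equation}
It starts from $a_i=1$ for $1\le i\le L$. All other $a_i$ are held at $0$.

\begin{lemma}\label{lem:chain}
For every $r\ge2$ and $\kappa_0>0$ there is $C_0$ with the following property. Let $\gamma\in(0,\frac1{10}]$ and $\kappa_0\le\kappa\le(1-\gamma)/r$. Put $D=C_0\ln(1/\gamma)$ and $w=\lceil D/\gamma\rceil$. Then, for every $L$, the recursion \eqref{eq:rec} converges to a limit with $a_i\le\gamma^3$ for all $i$.
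\end{lemma}

\begin{proof}
The update is monotone. So the iterates decrease to a fixed point, and it is enough to treat $L=\infty$. In that case every iterate is nondecreasing in $i$, and so is the fixed point. At the fixed point $\lambda_0=0$. The $\lambda_j$ increase to a limit $\lambda$ and the $\mu_i$ decrease to a limit $\mu$, with
\[
\mu=De^{-\lambda},\qquad \lambda=\kappa DA(\mu),\qquad a_i\le A(\mu).
\]

Put $b=\kappa D/w\le\gamma/2$ and $g_j=e^{-\lambda_j}$. Then
\begin{align*}
\lambda_j-\lambda_{j-1}&=b\,(a_j-a_{j-w})\in[0,b],\\
\kappa(\mu_i-\mu_{i+1})&=b\,(g_i-g_{i+w}).
\end{align*}
For $J\ge w$, shifting the index gives
\begin{align*}
\sum_{j=1}^Jg_j(a_j-a_{j-w})={}&\sum_{i=1}^Ja_i(g_i-g_{i+w})\\
&+\sum_{i=J-w+1}^Ja_ig_{i+w}.
\end{align*}
Multiply by $b$ and let $J\to\infty$ to get
\[
\sum_{j\ge1}g_j(\lambda_j-\lambda_{j-1})=\kappa\sum_{i\ge1}A(\mu_i)(\mu_i-\mu_{i+1})+\lambda e^{-\lambda}.
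\]
The left side is at least $e^{-b}\int_0^\lambda e^{-s}ds\ge1-b-e^{-\lambda}$. The sum on the right is at most $B(\mu)$, because $A$ is decreasing. Therefore
\begin{equation}\label{eq:area}
(1+\lambda)e^{-\lambda}\ge1-\gamma/2-\kappa B(\mu).
\end{equation}

Choose $\mu_*$ with $B(\mu_*)=r/2$, and take $C_0\ge4/(\kappa_0A(\mu_*))$. Suppose that $\mu\le\mu_*$. Then $\lambda\ge4\ln(1/\gamma)$, so the left side of \eqref{eq:area} is at most $2e^{-\lambda/2}\le2\gamma^2<\gamma/2$. The right side is at least $1-\gamma/2-\kappa r\ge\gamma/2$. This is a contradiction.

Hence $\mu>\mu_*$ and $\kappa B(\mu)\le1/2$. Now \eqref{eq:area} gives $(1+\lambda)e^{-\lambda}\ge0.45>3e^{-2}$. Thus $\lambda<2$ and $\mu\ge De^{-2}$. Finally,
\[
a_i\le A(\mu)\le2^{r-1}e^{-\mu/2}\le\gamma^3
\]
when $C_0$ is large enough.
\end{proof}

\subsubsection{The graph}

Write $\eps$ for the probability that a chain symbol is non-zero, and $\eta$ for the probability that a private symbol is zero. For Theorem~\ref{thm:main} we have $\eta=1-\eps$, but the argument does not use this. Let $\alpha>0$ be such that $\kappa=\eps/(\alpha\eta)$ satisfies the hypothesis of Lemma~\ref{lem:chain}. Take $D$ and $w$ from the lemma, and let $L=\lceil w/\gamma\rceil$.

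Place $n$ chain symbols at each position $1,\dots,L$. Place $m=\lceil\alpha n\rceil$ checks at each position $1,\dots,L+w-1$. If $0\le j-i<w$, join each chain symbol at position $i$ to each check at position $j$ independently with probability $D/(\eta wm)$. Give each check one private symbol. For large $n$, the sampling ratio is at most $\alpha/(1+\alpha)+2\gamma$. The expected number of edges is at most $(1+D/\eta)N$.

We bound DE by following a weaker process. A check is \emph{clean} towards a chain symbol at iteration $t$ if its private symbol is zero and all its other non-zero chain neighbors are confirmed towards it at iteration $t$. A chain symbol is \emph{confirmed} towards a check at iteration $t+1$ if at least $r$ of its other checks are clean towards it at iteration $t$. Nothing is confirmed at iteration $0$. By induction, clean checks send correct messages and confirmed symbols send verified messages.

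As $n\to\infty$, the neighborhood of a symbol, to any fixed depth, converges in distribution to a Poisson branching tree. In this tree a chain symbol has on average $D/(\eta w)$ children at each admissible position. A check has on average $D/(\alpha\eta w)$ chain children at each admissible position.

Let $a_i$ be the probability that a chain symbol at position $i$ is not confirmed towards its parent. This event is independent of the symbol's own value. So a check at position $j$ has a Poisson number of unconfirmed non-zero chain children, with mean $\lambda_j$, and it is clean with probability $\eta e^{-\lambda_j}$. A symbol at position $i$ then has a Poisson number of clean children, with mean $\mu_i$. Thus the $a_i$ follow \eqref{eq:rec}.

By Lemma~\ref{lem:chain}, there is a finite $t$ at which all $a_i\le2\gamma^3$. In the limit $n\to\infty$, a chain symbol is then unverified with probability at most $2\gamma^3$. A private symbol is verified at iteration $t+1$ unless its check has an unconfirmed chain neighbor. That has probability at most $2\gamma^3D/(\alpha\eta)\le2\gamma^3D/\eps$. Both bounds are below $\gamma^2/4$ when $\gamma$ is small.

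Now regard the random graph as a protograph. For large $n$, Markov's inequality shows that the following hold together with probability at least $1/3$:
\begin{equation}\label{eq:G0}
\frac1N\sum_v\Prob(T_v=\infty)\le\gamma^2,\qquad
\frac{\#\text{edges}}{N}\le3\Big(1+\frac D\eta\Big).
\end{equation}
Fix such a protograph $G_0$.

\subsubsection{Removing the error floor}

Let $k=\lceil1/\gamma\rceil$. By \eqref{eq:G0}, at most $2k\gamma^2N\le4\gamma N$ symbols have $\Prob(T_v=\infty)>1/(2k)$. Attach a new check of degree one to each of them.

Next, split all the symbols into $\lceil N/k\rceil$ groups of size at most $k$. Add two \emph{group checks} for each group, both adjacent to the whole group. For large $N$, these two steps add at most $7\gamma N$ checks and $3N$ edges. Adding checks can only make the verification times smaller.

Let $u$ be the largest probability that a message from a symbol to a group check is never verified. Such a failure at a symbol $v$ needs two events. First, the checks of $v$ other than its group checks never suffice to verify it. This has probability at most $1/(2k)$. Second, the other group check of $v$ never sends a verified message. This has probability at most $ku$.

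The first event depends on $x_v$ and on the branches through the non-group checks. The second depends on a different branch of the tree. They are independent, so $u\le u/2$. Hence $u=0$ and DE succeeds. The sampling ratio is at most
\begin{equation}\label{eq:ratio}
\frac{\alpha}{1+\alpha}+9\gamma .
\end{equation}

To finish the proof of Theorem~\ref{thm:main}(ii), take $\eta=1-\eps$, $\kappa_0=0.9/r$ and
\[
\alpha=\frac{r\eps}{(1-\gamma)(1-\eps)}.
\]
Then $\kappa=(1-\gamma)/r$, and \eqref{eq:ratio} is at most $\delta_r^*(\eps)+11\gamma$. The number of edges is $O(N\ln(1/\gamma))$. Replacing $\gamma$ by a small constant multiple of itself gives the statement. \hfill$\square$

\subsection{Phase Transition}

\begin{corollary}\label{cor:pt}
Fix $r\ge2$ and $\delta,\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Over all protographs with sampling ratio at most $\delta$, the supremum of the threshold is $\delta/(r-(r-1)\delta)$.
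\item[(b)] Over the same protographs,
\[
\inf h(\eps)=\max\{0,\ 1-\delta/\delta_r^*(\eps)\}.
\]
\item[(c)] As $\gamma\to0$, the number of edges per symbol needed for DE to succeed at sampling ratio at most $\delta_r^*(\eps)+\gamma$ is $\Theta(\ln(1/\gamma))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} by inverting $\delta_r^*$. The lower bound in (b) follows from \eqref{eq:conv}. For the upper bound, take copies of a protograph from Theorem~\ref{thm:main}(ii), add isolated symbols until the ratio is at most $\delta$, and let $\gamma\to0$.

The upper bound in (c) is Theorem~\ref{thm:main}(ii). For the lower bound, let DE succeed at a ratio $\delta'\le\delta_r^*+\gamma$. Then \eqref{eq:conv} gives $\delta'(1-\eps)^d\le r\gamma$ and $\delta'\ge\delta_r^*$. So the number of edges per symbol satisfies
\[
\delta'd\ge\delta_r^*\,\frac{\ln(\delta_r^*/(r\gamma))}{\ln(1/(1-\eps))}.\qedhere
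\]
\end{proof}

Table~\ref{tab:half} compares thresholds at $\delta=1/2$. The fourth row comes from \eqref{eq:conv}, which for $d\le8$ requires $3\eps\le1-(1-\eps)^8$. It bounds every coupling of the $(4,8)$ ensemble as the rate loss vanishes.

\begin{table}[h]
\centering
\caption{DE thresholds of message-based LM2 at $\delta=1/2$}\label{tab:half}
\begin{tabular}{lc}
\hline
$(4,8)$-regular \cite{KP10} & $\approx0.208$\\
$(3,6)$-regular \cite{ZP12} & $\approx0.210$\\
Coupled $(4,8,L)$, large $L$ \cite{KP10} & $\approx0.287$\\
Any protograph with average check degree $\le8$ & $<0.318$\\
Supremum over all protographs & $1/3$\\
\hline
\end{tabular}
\end{table}

The phase diagram of \cite{KP10} uses the coordinates $\delta$ and $\rho=\eps/\delta$. In these coordinates the optimal LM2 curve is
\[
\rho=\frac1{2-\delta}.
\]
It lies strictly above Donoho's weak phase transition for linear programming (LP) \cite{Don06} at every $\delta\in(0,1)$. To see this, let $\xi$ be standard Gaussian and put $\sigma(s)^2=\mathbb E(|\xi|-s)_+^2$. The LP transition can be written as \cite{DMM09}
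\[
\delta_{\rm LP}(\eps)=\min_{s\ge0}\big\{\eps(1+s^2)+(1-\eps)\sigma(s)^2\big\}.
\]
The triangle inequality gives $s+\sigma(s)\ge1$. The Cauchy--Schwarz inequality then gives $\eps s^2+(1-\eps)\sigma(s)^2\ge\eps(1-\eps)$. Hence $\delta_{\rm LP}(\eps)\ge2\eps-\eps^2>2\eps/(1+\eps)$. This comparison is for noiseless measurements only, since LP tolerates noise and LM2 does not.

Success of DE also leads to exact recovery of the whole signal.

\begin{corollary}\label{cor:exact}
Fix $r\ge2$, $\eps\in(0,1)$ and $\delta>\delta_r^*(\eps)$. For all large $N$ there are random matrices, with at most $\delta N$ rows and bounded row and column weights, for which the decoder recovers $x$ exactly with probability tending to $1$. Decoding takes $O(N)$ arithmetic operations.
\end{corollary}

\begin{proof}
Take a protograph from Theorem~\ref{thm:main}(ii) with ratio $\delta'<\delta$. Use a random lift of it, and measure the $O(1)$ leftover symbols directly. Random lifts are locally tree-like, so the set $U$ of symbols that this matrix leaves unverified has size $o(N)$ with high probability \cite{RU08}.

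Append a bounded-degree expander with at most $(\delta-\delta')N/2$ checks. It can be chosen so that, for some $\beta>0$, every nonempty set of at most $\beta N$ symbols has a check with exactly one neighbor in the set \cite{SS96,RU08}. Then $U$ can be listed as $v_1,v_2,\dots$, with distinct new checks $c_1,c_2,\dots$, so that $v_i$ is the only neighbor of $c_i$ in $\{v_i,v_{i+1},\dots\}$.

The symbols outside $U$ send verified messages to all new checks. By induction, $c_i$ verifies $v_i$, which then sends verified messages on its other edges. So all symbols are verified. Each symbol message changes at most once. Recomputing a message only when an input changes therefore takes $O(N)$ operations.
\end{proof}

\subsection{Unequal Sparsities and Erasures}

Suppose that the designer knows some entries to be more often non-zero than others. It is then optimal to make those entries private.

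\begin{theorem}\label{thm:profile}
Let $r\ge2$, $1\ge\eps_1\ge\dots\ge\eps_N>0$ and $1\le M<N$. If DE succeeds on a protograph with $M$ checks and these sparsities, then
\begin{equation}\label{eq:profile}
r\sum_{v>M}\eps_v\le\sum_{v\le M}(1-\eps_v).
\end{equation}
Conversely, suppose that \eqref{eq:profile} is strict, and let $\gamma>0$. Then DE succeeds on some protograph that has sampling ratio at most $M/N+\gamma$ and equally many symbols for each index $1,\dots,N$ of the list.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:conv} we have $\sum_v\eps_v\pi_v\le\sum_{v\le M}\eps_v$. So success implies $r\sum_v\eps_v\le M+(r-1)\sum_{v\le M}\eps_v$, which is \eqref{eq:profile}.

For the other direction, let $\eps$ be the mean of $\eps_v$ over $v>M$. Let $\eta$ be the mean of $1-\eps_v$ over $v\le M$, and let $\alpha=M/(N-M)$. Strictness in \eqref{eq:profile} says that $\kappa=\eps/(\alpha\eta)<1/r$. Hence Section~\ref{sec:constr} applies for all small $\gamma$, with $\kappa_0=\kappa$.

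In the random graph, give each chain symbol an independent uniform index above $M$. Give each private symbol an independent uniform index at most $M$. After averaging over the indices, the support has the law assumed in Section~\ref{sec:constr}. So \eqref{eq:G0} still holds with probability at least $1/3$. With high probability, the numbers of symbols of the $N$ indices agree up to a factor $1+O(\gamma)$.

Fix an outcome with both properties and remove the error floor as before. Then equalize the counts by adding symbols that are measured directly. The sampling ratio is $M/N+O(\gamma)$, and it remains to rescale $\gamma$.
\end{proof}

The equations of \cite{KP10} also allow each symbol to be erased with probability $p$. Adding their equations for erased and incorrect messages gives back the recursion of Section~\ref{sec:cs}, with $\eps+p$ in place of $\eps$. For $\eps+p<1$, the limit with errors and erasures is therefore $\delta^*(\eps+p)$.

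A punctured symbol is always erased, so it corresponds to $\eps_v=1$. Consider a protograph with $P\le M$ punctured symbols and $N$ symbols of sparsity $\eps$. If DE succeeds on all of them, then \eqref{eq:profile} gives $(M-P)/N\ge\delta_r^*(\eps)$. So puncturing does not improve the limit.

\section{Discussion}\label{sec:disc}

At sampling ratio $1/2$, the gap left in \cite{KP10} splits into two parts. The part from $0.287$ to $1/3$ is due to the graph, and a coupled chain with an identity block removes it. The part from $1/3$ to $1/2$ is due to the message-based decoder, and no protograph removes it in DE. Kudekar and Pfister also asked for an area theorem for their EXIT-like curves. Corollary~\ref{cor:pt}(b) is not such an identity, but it supplies the sharp converse that one would want from it.

We close with three questions.
\begin{enumerate}
\item Our converse is a statement about DE. It uses the tree to show that being last at a check is independent of being non-zero. Does \eqref{eq:main} remain the limit for arbitrary finite matrices, when messages may travel around cycles?

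\item The same independence fails for node-based LM2, even on a tree, so our converse does not cover that decoder. Does its limit at a fixed $\eps$ have a closed form?

\item We have not identified the limiting curve of the $(4,8,L)$ ensemble. What is the best threshold over all couplings of a given regular ensemble? For $(4,8)$, it lies between the computed value $0.287$ and the bound $0.318$.
\end{enumerate}

\end{document}
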